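# Ego-net Communities and a Sharp Threshold for Friend Suggestion in Random Trusses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Social networks have clear communities inside their ego-nets, yet few well-separated communities as a whole. Models of this phenomenon usually plant the communities. We derive it without planting anything. Consider a uniformly random graph on $n$ nodes in which all degrees are at most $D$ and any two friends have at least $t$ mutual friends. We assume that $t\to\infty$, $t\log t=o(\log n)$ and $t\ll D\le n^{1/2-\epsilon}$.

We determine the entropy of this graph and find a discontinuous transition at $D=n^{(1+o(1))/t}$. Below the threshold, almost every ego-net is almost entirely covered by near-cliques of small conductance. Above it, such clusters cover asymptotically one half of all ego-net nodes. On both sides, every partition of the graph into parts of size at most $n^{1-\delta}$ cuts almost all edges.

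The same threshold governs friend suggestion. Below it, a score based on ego-net clusters recovers a randomly hidden constant fraction of the friendships, with precision and recall tending to one. Above it, no algorithm recovers a constant fraction of them, even with $D^{1-\delta}$ guesses per friendship.

## 1. INTRODUCTION

The community structure of a social network depends on the scale at which it is examined. Leskovec et al. [13] found that large networks have hardly any medium-sized sets of low conductance. Epasto et al. [6] then studied ego-nets, the graphs induced on the friends of a single user. There, simple algorithms find dense and well-separated clusters, and co-occurrence in these clusters predicts new friendships.

It is natural to ask why this happens. The explanation in [6] is a stylized model in which people choose interests and befriend others who share them, so the ego-net communities are present by assumption. This leaves open whether they need a mechanism of their own, or follow from something as basic as the tendency of friends to have mutual friends.

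In this paper we study the second possibility. We impose two rules: nobody has more than $D$ friends, and any two friends have at least $t$ mutual friends. Among all graphs on $n$ nodes that obey the rules, we pick one uniformly at random. The second rule says only that ego-nets have minimum degree at least $t$. It allows each ego-net to be an expander, with no communities at all. All our results assume that, for a fixed $\epsilon>0$,

$$t\to\infty,\qquad t\log t=o(\log n),\qquad D/t\to\infty,\qquad D\le n^{1/2-\epsilon}. \tag{1}$$

Both $t$ and $D/t$ may grow arbitrarily slowly. We call the parameters *subcritical* if $D\le n^{(1-\epsilon)/t}$, and *supercritical* if $D\ge n^{(1+\epsilon)/t}$.

Our first contribution is to count these graphs (Theorem 1). With $\ell=\log(n/D^2)$, the logarithm of their number is

$$\frac{nD}{2}\left(\max\left\{\frac{2\ell}{t},\ \frac{\ell}{t}+\log D\right\}+o\left(\frac{\ell}{t}\right)\right).$$

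Our second contribution is to show that almost all of them have communities at the ego-net scale and lack them at larger scales. The fraction of ego-net nodes lying in nearly isolated near-cliques of size about $t$ tends to $1$ in the subcritical case and to $1/2$ in the supercritical case (Theorem 2). In both cases, every partition of the graph into parts of size at most $n^{1-\delta}$ cuts almost every edge (Theorem 3).

Our third contribution is an all-or-nothing law for friend suggestion (Theorem 4). Hide a random constant fraction of the friendships. In the subcritical case, a variant of the ego-network friendship score of [6] finds almost all of them and suggests almost nothing else. In the supercritical case every algorithm fails, regardless of its running time. So in this model, away from the threshold, ego-net mining succeeds whenever any method does.

The proofs rest on a compression scheme. Naming a member of a new ego-net community costs about $\log n$ bits, while naming a friend of a known friend costs at most $\log D$ bits. A typical graph makes the total cost as large as possible. Our main lemma shows that the two costs compete: once the communities are too numerous, the friendships inside them become predictable.

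Section 2 reviews earlier work and Section 3 gives definitions. Section 4 develops the compression scheme. Section 5 describes typical graphs, and Section 6 treats friend suggestion.

## 2. RELATED WORKS

Guarantees for ego-net clustering were proved in [6, 7] for models with planted overlapping groups, related to affiliation networks [12]. Ugander et al. [17] showed the empirical importance of the number of connected components in a neighborhood. A sampled version of this number is central to our analysis. Gupta, Roughgarden and Seshadhri [9] decomposed arbitrary graphs of constant triangle density into dense clusters. Our rules do not force constant triangle density, since $t/D\to0$.

Graphs in which every edge lies in many triangles were named trusses by Cohen [5]. Burkhardt, Faber and Harris [2] studied their extremal properties. Random graphs constrained by cores, the degree-based analogue, were proposed as a null model in [18].

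Simulations suggest that triangle constraints and triadic closure create communities [1, 8], and Krioukov [11] argued that clustering creates geometry. Chakraborty, van der Hofstad and den Hollander [3, 4] rigorously analyzed sparse random graphs conditioned on many triangles, or on many nodes in triangles.

The closest work is by van der Hoorn, Lippner and Mossel [10]. They count regular graphs having a constant fraction of the maximum possible number of triangles. For fixed degree, they show that a typical one consists of disjoint cliques and an almost triangle-free part. We borrow their idea of exposing a graph in random order and charging less for edges that close triangles. For our problem this idea bounds the logarithm of the count by $nD\log n/(t+2)+O(nD\log D)$, which is sharp only when $t\log D=o(\log n)$. The transition lies inside that error term, and Lemma 2 is the new ingredient that resolves it.

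Link prediction was formalized by Liben-Nowell and Kleinberg [14]. Sarkar, Chakrabarti and Moore [15] justified common heuristics in latent space models. Sun et al. [16] related the predictability of a network to its compressibility, and our impossibility proof uses the same principle.

## 3. PRELIMINARIES

Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$. Logarithms are in base 2. As in [6], $Z_u$ denotes the graph induced on the neighbors $N(u)$ of $u$. We call it the ego-net of $u$.

An edge $uv$ has two *ends*. The end $(u;v)$ is the node $v$ viewed inside $Z_u$, and the end $(v;u)$ is the node $u$ viewed inside $Z_v$. An *apex* of $uv$ is a common neighbor of $u$ and $v$.

**Definition 1 (Random truss).** *Let $\mathcal T$ be the set of graphs on $V$ with maximum degree at most $D$ in which every edge has at least $t$ apexes. A random truss is a uniformly random element of $\mathcal T$.*

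We assume (1) throughout and write

$$M=\frac{nD}{2},\qquad \ell=\log\frac{n}{D^2},\qquad \lambda=\frac{\ell}{t},\qquad \tau=\frac{\log D}{\lambda}.$$

A graph in $\mathcal T$ has $m\le M$ edges. Subcritical parameters satisfy $\limsup\tau<1$, and supercritical ones satisfy $\liminf\tau>1$. By (1), we have $\ell=\Theta(\log n)$ and

$$M\log t+n\log n=o(M\lambda). \tag{2}$$

Error terms are uniform over graphs in $\mathcal T$ and over their ends. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 2 (Circle).** *Let $0<\gamma\le1/10$. A $\gamma$-circle of $Z_u$ is a nonempty set $Q\subseteq N(u)$ of size at most $(1+\gamma)t$ such that, in $Z_u$, each member has at least $(1-\gamma)t$ neighbors inside $Q$ and at most $\gamma t$ outside. The end $(u;v)$ is covered if $v$ belongs to a $\gamma$-circle of $Z_u$.*

Circles score well on both quality measures used in [6]. Their density is at least $1-2\gamma$, and their conductance in $Z_u$ is at most $\gamma$. A member of a circle has degree at most $(1+2\gamma)t$ in $Z_u$. Any two members have at least $(1-3\gamma)t$ common neighbors in the circle.

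Little is lost by requiring circles to be disjoint.

**Fact 1.** *A maximal family of disjoint $\gamma$-circles of $Z_u$ contains at least a $1/(1+2\gamma)$ fraction of the covered nodes of $Z_u$.*

PROOF. Every circle $Q'$ meets some circle $Q$ of the family. The neighbors of a shared node show that $|Q\cap Q'|\ge(1-2\gamma)t$. Hence every member of $Q'$ has at least $(1-4\gamma)t\ge t/2$ neighbors in $Q$. At most $\gamma t|Q|$ edges leave $Q$, so at most $2\gamma|Q|$ nodes outside $Q$ have this property. □

An apex $a$ of $uv$ is *circular* if $u$ and $v$ lie in a common $\gamma$-circle of $Z_a$.

**Fact 2.** *Suppose that $B$ edges have both ends covered, and that exactly $X_j$ edges have at least $j$ circular apexes. Then*

$$(1-2\gamma)tB\le(1+2\gamma)tX_j+j(M-X_j).$$

PROOF. Take an ordered pair $(a,u)$ such that $u$ lies in a circle $Q$ of $Z_a$ and $a$ lies in a circle $Q'$ of $Z_u$. At least $(1-2\gamma)t$ apexes $v$ of $au$ belong to $Q\cap Q'$. For each of them, $a$ is a circular apex of $uv$. Moreover, $uv$ has at most $(1+2\gamma)t$ apexes, because $v\in Q'$.

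This gives at least $2B(1-2\gamma)t$ triples $(a,u,v)$. An ordered edge $(u,v)$ occurs in at most $(1+2\gamma)t$ of them. It occurs in fewer than $j$ unless $uv$ is counted by $X_j$. □

Finally, $\binom Nk(z/N)^k\le(1+z/N)^N$ gives, for every $z>0$,

$$\log\binom Nk\le k\log(N/z)+2z. \tag{3}$$

## 4. ALGORITHMS

In this section $G\in\mathcal T$ is an arbitrary fixed graph. We describe an encoding of $G$ based on a random sample of its nodes, and bound its length. All probabilities refer to the sample.

### 4.1 Sampling the ego-nets

Set

$$p=t^{-1/10},\qquad s=pt,\qquad L=\lceil t^{11/10}\rceil .$$

Let $S$ contain each node independently with probability $p$. We write $Z_u[S]$ for the subgraph induced on $N(u)\cap S$, and use three notions.

- Let $C(u;v)$ be the connected component of $v$ in $Z_u[S\cup\{v\}]$. The end $(u;v)$ is *narrow* if this component and all its neighbors in $Z_u$ together number at most $L$ nodes. Otherwise it is *wide*.
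- An edge $uv$ is *easy* if there are $a,x,y\in S$ such that $u,x,y,v$ is a path in $Z_a$ on four distinct nodes, each of degree at most $L$ in $Z_a$.
- An edge is *thin* if fewer than $(1-p)s$ of its apexes are in $S$. By the Chernoff bound, this has probability at most $\exp(-t^{7/10}/2)$.

None of these notions, for the edge $uv$ or its ends, depends on whether $u$ and $v$ themselves are in $S$.

Let $m_i$ be the expected number of edges with exactly $i$ wide ends, so that $m=m_0+m_1+m_2$. Let $\eta$ be the expected number of easy edges, and $\eta_0$ the expected number of easy edges with two narrow ends. Define

$$\kappa=t\sum_u \mathbb E\big[\text{number of components of }Z_u[S]\big]=\sum_{(u;v)}\mathbb E\left[\frac{s}{|C(u;v)|}\right].$$

The two expressions agree because each sampled node of a component $C$ contributes $1/|C|$ to the number of components.

**Fact 3.** *Fix $\gamma$ and an end $(u;v)$, and let $C=C(u;v)$. Then:*

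*(a) $\mathbb E[\mathbf 1_{\rm wide}\,s/|C|]=o(1)$;*

*(b) $\mathbb E[s/|C|]\le \Pr(\text{narrow})+o(1)$;*

*(c) if the end is not covered, then $\mathbb E[s/|C|]\le(1-\gamma/9)\Pr(\text{narrow})+o(1)$.*

PROOF. (a) Explore $C$ from $v$, testing a node for membership in $S$ when it is first reached. If the end is wide, at least $L$ tests are made, and every success joins $C$. As $pL\ge t$, the probability that the end is wide and $|C|<t/2$ is at most $\exp(-t/8)$. So the expectation is at most $2p+s\exp(-t/8)$.

(b) Unless $uv$ is thin, $|C|\ge(1-p)s$. Combine this with (a).

(c) Let $\beta=\gamma/4$, and let $N[\cdot]$ denote closed neighborhoods in $Z_u$. Call a neighbor $x$ of $v$ *leaky* if $|N[x]\setminus N[v]|>\beta t$.

Suppose that $|N[v]|\le(1+\beta)t$ and that at most $\beta t$ neighbors are leaky. Remove the leaky nodes from $N[v]$. Each remaining node has at most $2\beta t$ neighbors outside the remaining set, and hence at least $(1-2\beta)t$ inside. This is a $\gamma$-circle containing $v$, a contradiction.

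So either $|N[v]|>(1+\beta)t$, or we can fix $\lceil\beta t\rceil$ leaky nodes $x$, each with $|N[x]\cup N[v]|>(1+\beta)t$. The component $C$ contains $N[v]\cap S$, and it contains $(N[x]\cup N[v])\cap S$ whenever $x\in S$. In the second case, some fixed leaky node is sampled except with probability $\exp(-\beta s)$. In both cases, the Chernoff and union bounds give $|C|\ge(1+\beta/2)s$ except with probability $\exp(-\Omega(s))$. Since $1/(1+\gamma/8)\le1-\gamma/9$, the claim follows from (a). □

### 4.2 Encoding a graph through its ego-nets

**Algorithm 1** Ego-net encoding

*Header.* Send $S$ and a uniformly random order on $S$. The other nodes follow in the order of their labels.

*Stage 1: edges that touch $S$.* Process the nodes $u$ in order. Let $Y_u$ be the set of neighbors of $u$ that are in $S$ and precede $u$. Choose a *root* in each component of $G[Y_u]$ and send the set of roots. Then run a breadth-first search of $G[Y_u]$ from the roots. For each visited node, send its number of children in unary, followed by their positions in its already decoded adjacency list.

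*Stage 2: the remaining edges.* Assign each remaining edge $uv$, with $u<v$, to a pair $(u,a)$, where $a\in S$ is an apex of $uv$. If the edge is easy, use the apex from a witness $a,x,y$. For every $u\notin S$ and $a\in N(u)\cap S$, send the number of assigned edges in unary. Describe each of them by a flag bit and one of the following.

- For an easy edge, send the positions of $x$ in $N(a)\cap N(u)\cap S$, of $y$ in $N(a)\cap N(x)$, and of $v$ in $N(a)\cap N(y)$.
- For any other edge, send the position of $v$ in $N(a)$.

Edges without an apex in $S$ are listed explicitly.

The code determines $G$. In Stage 1, the decoder knows all edges among the earlier nodes of $S$. In Stage 2 it knows all edges that touch $S$, and hence all the lists used.

**Lemma 1.** *Let $\tau'=(1-p)^2\tau$. The expected length of the code is at most*

$$\big(\kappa+\tau m-\tau'\eta+o(M)\big)\lambda .$$

PROOF. The header takes $O(n\log n)$ bits. Suppose that $u$ has $\rho_u$ roots. By (3) with $z=D/t$, they take $\rho_u\log(nt/D)+O(D+\log n)$ bits. Every other member of $Y_u$ takes $\log D+O(1)$ bits. So $u$ costs at most

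$$\rho_u\ell+|Y_u|\log D+O(D\log t+\log n).$$

The nodes outside $S$ have at most $\kappa/t$ roots in expectation. For the nodes in $S$, generate the sample and its order from independent uniform times in $[0,1]$, with $S$ the set of nodes of time at most $p$. The earliest node $v$ of a component of $G[Y_u]$ precedes every apex of $uv$. This has probability at most $1/(t+1)$, independently of the event $u\in S$. Hence the nodes in $S$ have at most $2pm/t$ roots in expectation.

In Stage 2, an easy edge takes $3\log L+O(1)=O(\log t)$ bits. The expected number of easy edges in this stage is $(1-p)^2\eta$. Any other edge with a sampled apex takes $\log D+O(1)$ bits. The explicit list takes $O(M\exp(-s)\log n+\log n)=o(M\lambda)$ bits in expectation. Summing these costs and using (2) proves the lemma. □

### 4.3 Many communities force easy edges

Fact 3 gives $\kappa\le2m+o(M)$, so Lemma 1 alone would allow $(2+\tau)m\lambda$ bits. The next lemma shows that each unit of $\kappa$ beyond $m$ forces an easy edge.

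**Lemma 2.** $\kappa\le2\eta_0+m_1+o(M)\le m+\eta+o(M).$

PROOF. The second inequality holds because $\eta_0\le\eta$ and $\eta_0+m_1\le m$.

For the first, we count inside the sampled graph $H=G[S]$. For $u\in S$, the ends in a component of $Z_u[S]$ are either all narrow or all wide, so we may speak of narrow components. Let $\theta$ be the number of thin edges of $H$. Then $\mathbb E\theta\le p^2m\exp(-t^{7/10}/2)$.

*Step 1: a narrow apex almost always makes an edge easy.* Let $uv$ be an edge of $H$ with an apex $a\in S$. The nodes $u$ and $v$ lie in the same component of $Z_a[S]$. Call $a$ *wasted* for $uv$ if this component is narrow but has no 4-cycle through $uv$. If the component is narrow and $a$ is not wasted, then $uv$ is easy.

Fix a narrow end $(a;u)$ of $H$, and consider the nodes $v$ such that $a$ is wasted for $uv$. No two of them have a common neighbor other than $u$ in $Z_a[S]$, since that would close a 4-cycle. Each of them has at least $(1-p)s-1$ neighbors other than $u$ in the component, unless $av$ is thin. The component has at most $L$ nodes. So there are $O(L/s)=O(t^{1/5})$ such nodes $v$ with $av$ not thin.

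A thin edge $av$ is involved in at most $2L$ further triples $(a,u,v)$ of this kind. The total number of wasted apexes is therefore at most $O(t^{1/5})|E(H)|+2L\theta$.

Call an edge of $H$ *exceptional* if it has more than $ps=t^{4/5}$ wasted apexes. Since $\mathbb E|E(H)|=p^2m$, the expected number of exceptional edges is $o(p^2M)$.

*Step 2: marking.* If an edge of $H$ has exactly one narrow end, mark that end. If it has two narrow ends and is easy or exceptional, mark both. Being easy or narrow is independent of whether the endpoints are sampled. So the expected number of marks is at most

$$p^2\big(2\eta_0+m_1+o(M)\big).$$

*Step 3: narrow components receive many marks.* Let $u\in S$, and let $C$ be a narrow component of $Z_u[S]$ containing no end of a thin edge. We claim that $C$ has at least $(1-2p)s$ marks. This is clear if all its ends are marked, because $|C|\ge(1-p)s$.

Otherwise, let $(u;v)$ be an unmarked end in $C$. Then $uv$ is neither easy nor exceptional, and it is not thin. So it has at least $(1-2p)s$ apexes $a\in S$ that are not wasted. For each of them the end $(a;u)$ is wide, since otherwise $uv$ would be easy. But $a\in C$, so the opposite end $(u;a)$ is narrow, and therefore marked. This proves the claim.

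At most $2\theta$ components contain an end of a thin edge. The expected number of narrow components, over all $u\in S$, is

$$p^2\sum_{(u;v)}\mathbb E\left[\frac{\mathbf 1_{\rm narrow}}{|C(u;v)|}\right]=\frac{p^2}{s}\big(\kappa-o(M)\big),$$

by Fact 3(a). Comparing with Step 2 gives $(1-2p)\kappa\le2\eta_0+m_1+o(M)$. As $\kappa=O(M)$, the lemma follows. □

## 5. TYPICAL EGO-NET PROPERTIES

We now show that the code is asymptotically optimal. The inequalities of Section 4 must then be nearly tight for almost all graphs, and this determines their structure.

### 5.1 Counting the graphs

Two constructions compete. The first is an affiliation network.

**Fact 4.** *If $\tau\le1$, then $\log|\mathcal T|\ge(2-o(1))M\lambda$.*

PROOF. Let $k=t+2$ and $N=\lfloor n/k\rfloor$. A *layer* is a family of $N$ disjoint cliques of size $k$. The number of layers is

$$P=\frac{n!}{(k!)^N\,N!\,(n-kN)!},\qquad\text{so}\qquad \log P=(1-o(1))\,n\log n.$$

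The union of any $J=\lfloor D/(t+1)\rfloor$ layers belongs to $\mathcal T$. Given the union, a layer is determined by letting each node point to the smallest member of its clique, or to itself if it is left over. Thus a graph arises from at most $(D+1)^{nJ}$ sequences of layers. Since $\log D\le\lambda=o(\log n)$,

$$\log|\mathcal T|\ge(1-o(1))\,Jn\log n\ge(2-o(1))M\lambda.\qquad\square$$

In the second construction, users join small portions of large cliques.

**Fact 5.** *If $\tau\ge1$, then $\log|\mathcal T|\ge(1+\tau-o(1))M\lambda$.*

PROOF. Here $\log D\ge\lambda$, so $D$ exceeds every fixed power of $t$. It also exceeds every fixed power of $\log n$. This follows from the previous sentence when $t\ge\sqrt{\log n}$, and from $\log D\ge\ell/t$ otherwise.

Let $h=\lfloor D/t^2\rfloor$. Partition $V$ into $N=\lfloor n/h\rfloor$ *cores* of size $h$ or $h+1$, and make each core a clique. Let

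$$J=\left\lfloor\frac{(1-3t^{-2})D}{2(t+1)}\right\rfloor .$$

Independently, each node $u$ picks $J$ distinct cores other than its own and a set of $t+1$ nodes in each, all uniformly at random. It is joined to the set $A_u$ of picked nodes. Every edge has at least $t$ apexes.

The number of nodes that pick a given node is a sum of independent indicators. Its mean is at most

$$\frac{nJ(t+1)}{(N-1)h}\le(1-2t^{-2})\frac D2.$$

It exceeds $(1-t^{-2})D/2$ with probability $\exp(-\Omega(D/t^4))=o(1/n)$. Hence all degrees are at most $D$ with probability at least $1/2$.

Each outcome $(A_u)_{u\in V}$ has probability at most $\big[\binom{N-1}{J}\binom{h}{t+1}^J\big]^{-n}$. A graph in $\mathcal T$ arises from at most $2^{nD}$ outcomes, because $A_u\subseteq N(u)$. Using $(N-1)/J\ge n/D^2$, we obtain

$$\log|\mathcal T|\ge nJ(t+1)\left(\frac{\ell}{t+1}+\log D-O(\log t)\right)-O(M).$$

Finally, $nJ(t+1)=(1-O(t^{-2}))M$ and $t^{-2}\log D=o(\lambda)$. □

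**Theorem 1.** *Under (1), $\log|\mathcal T|=\big(\max\{2,1+\tau\}+o(1)\big)M\lambda$.*

PROOF. Facts 4 and 5 give the lower bound. By Lemma 2, every $G\in\mathcal T$ satisfies

$$\kappa+\tau m-\tau'\eta\ \le\ (1+\tau)m+(1-\tau')\eta+o(M)\ \le\ \big(\max\{2,1+\tau\}+o(1)\big)M. \tag{4}$$

For the last step, use $\eta\ge0$ if $\tau'\ge1$. If $\tau'<1$, use $\eta\le m$ and $\tau-\tau'=o(1)$.

Every graph has a code no longer than the expectation in Lemma 1. Fewer than $2^{x+1}$ graphs have a code of at most $x$ bits, and the upper bound follows. □

**Corollary 1.** *A random truss w.h.p. satisfies*

- *$\kappa=2M+o(M)$ in the subcritical case;*
- *$\kappa=M+o(M)$ and $\eta=o(M)$ in the supercritical case;*
- *$m=M-o(M)$, $m_2=o(M)$ and $2m_0+m_1=\kappa+o(M)$ in both cases.*

PROOF. W.h.p. the graph has no code shorter than $\log|\mathcal T|-n$. By Lemma 1 and Theorem 1, both inequalities in (4) are then tight up to $o(M)$.

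In the subcritical case, tightness of the second forces $m$ and $\eta$ to be $M-o(M)$. Tightness of the first then gives $\kappa=2M+o(M)$. By Lemma 2, $2m_0+m_1\ge2M-o(M)$, which gives the remaining claims.

In the supercritical case, tightness of the second gives $(1+\tau)(M-m)+(\tau'-1)\eta=o(M)$. So $m=M-o(M)$ and $\eta=o(M)$, and tightness of the first gives $\kappa=M+o(M)$. By Lemma 2, $m_1\ge M-o(M)$, so $m_0$ and $m_2$ are $o(M)$. □

We call the graphs that satisfy these estimates *typical*. Define the *slack* of an end by

$$\Delta(u;v)=\Pr\big((u;v)\text{ is narrow}\big)-\mathbb E\big[s/|C(u;v)|\big].$$

By Fact 3(b), every slack is at least $-o(1)$. In a typical graph, the slacks sum to $2m_0+m_1-\kappa=o(M)$. Therefore a typical graph satisfies

$$\sum_{(u;v)}|\Delta(u;v)|=o(M). \tag{5}$$

### 5.2 Ego-net community structure

**Theorem 2.** *Assume (1) and fix $0<\gamma\le1/10$. The fraction of ends of a random truss that are covered by $\gamma$-circles converges in probability to $1$ in the subcritical case, and to $1/2$ in the supercritical case.*

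PROOF. Let $G$ be typical. It has $2M-o(M)$ ends. Let $g$ be the number of covered ones.

By Fact 3(c), an uncovered end has slack at least $(\gamma/9)\Pr(\text{narrow})-o(1)$. By (5), the expected number of uncovered narrow ends is $o(M)$. Hence

$$g\ge2m_0+m_1-o(M)=\kappa-o(M).$$

This proves the subcritical claim and the lower bound in the supercritical claim.

For the upper bound, we first show that an edge $uv$ with at least $\sqrt t$ circular apexes is easy with probability $1-o(1)$. Fix $\lceil\sqrt t\rceil$ such apexes. One of them is sampled with probability $1-o(1)$.

For each fixed apex $a$, let $Q$ be a circle of $Z_a$ containing $u$ and $v$. Except with probability $\exp(-\Omega(s))$, every two members of $Q$ have a common neighbor in $(Q\cap S)\setminus\{u,v\}$. On this event, pick such a neighbor $x$ of $u$ and $v$, and then such a neighbor $y$ of $x$ and $v$. The nodes of the path $u,x,y,v$ have degree at most $2t\le L$ in $Z_a$. A union bound over the fixed apexes proves the assertion.

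In the supercritical case $\eta=o(M)$, so $X_{\sqrt t}=o(M)$ in the notation of Fact 2. That fact gives $B=o(M)$, and so $g\le m+B\le M+o(M)$. □

The proof shows that, above the threshold, almost every friendship lies in a circle for exactly one of the two friends. Below the threshold, Fact 1 turns the cover into a clustering. Almost every ego-net consists of disjoint circles, apart from an $O(\gamma)$ fraction of its nodes.

### 5.3 Ego-net communities vs global communities

**Theorem 3.** *Assume (1), let the parameters be subcritical or supercritical, and fix $\delta>0$. W.h.p., every partition of a random truss into parts of size at most $n^{1-\delta}$ has fewer than $\delta M$ edges inside its parts.*

PROOF. Suppose that a typical graph has such a partition with at least $\delta M$ internal edges. Add the partition to the header, at a cost of $O(n\log n)$ bits. In Stage 1, choose each root in the part of $u$ whenever the component allows it, and send these roots as a separate set. By (3), each such root lowers the bound of Lemma 1 by $\delta\log n\ge\delta t\lambda$ bits.

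Counting only nodes $u\notin S$, the expected number of these roots is at least

$$\frac{1-p}{t}\sum_{(u;v)\text{ internal}}\mathbb E\left[\frac{s}{|C(u;v)|}\right].$$

By (5), the sum is within $o(M)$ of the expected number of narrow internal ends. That number is at least $\delta M-m_2=\delta M-o(M)$.

So the modified code saves $(\delta^2-o(1))M\lambda$ bits. By (4) and Theorem 1, the graph has a code of length at most $\log|\mathcal T|-\delta^2M\lambda/2$. Only an $o(1)$ fraction of $\mathcal T$ can have such a code. □

## 6. FRIEND SUGGESTION VIA EGO-NET CLUSTERING

A set $F$ of edges of a random truss $G$ is hidden. An algorithm sees $G'=G-F$ and outputs a list of suggested pairs. In the *random hiding* experiment, each edge is observed independently with a fixed probability $r\in(0,1)$. Then $|F|=(1-r+o(1))M$ w.h.p.

We use a variant of the ego-network friendship score of [6], with one cluster around each friend of each ego. Let $Z'_u$ be the ego-net of $u$ in $G'$.

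**Algorithm 2** Friend suggestion

1. For each node $v$ of each $Z'_u$, let $K_u(v)$ consist of the nodes having at least $r^3t/2$ common neighbors with $v$ in $Z'_u$. If $|K_u(v)|>2t$, replace it by the empty set.
2. Let $W(v,w)$ be the number of egos $u$ with $w\in K_u(v)$.
3. Suggest the distinct nodes $v,w$ if they are not adjacent in $G'$ and $W(v,w)\ge r^2t/4$.

**Theorem 4.** *Assume (1).*

*(a) In the subcritical case with random hiding, the output of Algorithm 2 w.h.p. differs from $F$ in $o(M)$ pairs. Its precision and recall therefore tend to $1$.*

*(b) In the supercritical case, fix $\delta>0$ and any algorithm, possibly randomized, that outputs at most $MD^{1-\delta}$ pairs. W.h.p. its output contains fewer than $\delta M$ hidden edges, however $F$ is chosen.*

The list of all friends of friends has at most $MD$ pairs, and under random hiding it contains almost all of $F$. Part (b) says that this trivial list cannot be shortened by any fixed power of $D$ while keeping constant recall.

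PROOF. (a) Theorem 2 holds for every fixed $\gamma$. So we may let $\gamma\to0$ slowly and still assume that all but $o(M)$ ends are covered.

Let $v$ be a node of $Z'_u$ that lies in a circle $Q$ of $Z_u$. Any node sharing $r^3t/2$ neighbors with $v$ has at least $(r^3/2-\gamma)t$ neighbors in $Q$. Only $O(\gamma t^2)$ edges leave $Q$, so there are $O(\gamma t)$ such nodes outside $Q$. Thus $K_u(v)$ is not discarded. Since $v$ has at most $2\gamma t$ non-neighbors in $Q$, the cluster contains only $o(t)$ nodes that are not adjacent to $v$ in $G$.

An uncovered end has a cluster of size at most $2t$. Therefore

$$\sum_{(v,w):\,vw\notin E(G)}W(v,w)\le2M\cdot o(t)+o(M)\cdot2t=o(Mt).$$

So only $o(M)$ suggestions are false.

For recall, apply Fact 2 with $B=M-o(M)$ and $j=t/2$. It shows that all but $o(M)$ edges have at least $t/2$ circular apexes. Take such an edge $vw$, and fix $\lceil t/2\rceil$ of its circular apexes. Except with probability $\exp(-\Omega(t))$, at least $r^2t/4$ of them remain adjacent to both $v$ and $w$ in $G'$.

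For each fixed apex $u$, the nodes $v$ and $w$ have at least $(1-3\gamma)t$ common neighbors $x$ in $Z_u$. The edges $ux$, $vx$ and $wx$ are all observed with probability $r^3$, independently for different $x$. So this happens for at least $r^3t/2$ nodes $x$, except with probability $\exp(-\Omega(t))$.

By a union bound, $W(v,w)\ge r^2t/4$ with probability $1-o(1)$. Markov's inequality shows that w.h.p. only $o(M)$ hidden edges are missed.

(b) Fix the random choices of the algorithm. Suppose that $G$ is typical and that, for some $F$, the output $\Lambda$ on $G-F$ contains at least $\delta M$ edges of $F$. We encode $G$ as follows.

1. Send the header and Stage 1, with one extra bit per edge saying whether it is in $F$.
2. Run Stage 2 on the remaining observed edges, treating none as easy. The decoder now knows $G-F$ and can compute $\Lambda$.
3. Send the edges of $F\cap\Lambda$ that do not touch $S$, as a subset of $\Lambda$.
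4. Run Stage 2 again on all edges that are left, treating none as easy.

Suppose that step 3 sends $k$ edges. By (3) with $z=M$, it takes at most $k(1-\delta)\log D+O(M)$ bits. Also $\mathbb Ek\ge(1-p)^2\delta M$. The calculation in Lemma 1 now bounds the expected length by

$$\big(\kappa+\tau m-\delta^2\tau'M+o(M)\big)\lambda.$$

Here $\kappa=M+o(M)$ and $\tau'>1$. By Theorem 1, the length is at most $\log|\mathcal T|-\delta^2M\lambda/2$. Only an $o(1)$ fraction of $\mathcal T$ has such a code. This bound is uniform over the random choices of the algorithm, so we can average over them. □

Fact 5 illustrates how circles can be plentiful and still useless. In that construction, a node sees a circle in each core that it picks. The pairs inside these circles are all core edges, which form a vanishing fraction of the friendships.

**Limitations of the model.** All users share the same $D$ and $t$, so typical degrees are nearly equal, and there are no weak ties. The results are asymptotic and require (1). Theorems 2–4 do not cover the critical window $\tau\to1$, and Theorem 3 does not address parts of size $n^{1-o(1)}$. Theorem 4 shows that ego-net clusters suffice below the threshold, but does not claim that simpler scores fail there.

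## 7. CONCLUSIONS AND FUTURE WORKS

In the range (1) and away from the threshold, a degree cap and a lower bound on mutual friends already produce the contrast observed in [6, 13]. Almost all graphs obeying the two rules have communities in their ego-nets, and no good partition into small or medium-sized parts. The usefulness of these communities changes abruptly at $D=n^{(1+o(1))/t}$. Below this value they reveal almost every randomly hidden friendship. Above it, half of the ego-net structure survives, but no method can predict the hidden friendships.

Three questions remain. The first is the exact threshold for small fixed $t$. The second is whether the supercritical phase changes when the number of mutual friends is also bounded from above, since Fact 5 uses a few edges with very many apexes. The third is empirical: the fraction of friendships that lie in a circle for both friends can be measured on real networks, and our results suggest testing it as an indicator of how well friend suggestion can perform.
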